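# Critical Dimensions for M-estimators with Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth M-estimator is usually compared with one Newton step taken from the target, and its limit law is read off from that step. Under a constraint, the natural substitute is the projection of the Newton step on the constraint set. We ask how many parameters this approximation tolerates when the set is only known to be closed. There turn out to be two thresholds. With $q$ parameters and $n$ observations, the estimator equals the projected Newton step up to $o_p(n^{-1/2})$, for all closed sets, if and only if $q^4/n\to0$. It has asymptotically the law of the projection of a Gaussian vector, for all closed sets, if and only if $q^3/n\to0$. Between the thresholds the usual conclusion is true although the expansion from which it is usually derived is false. Both statements follow from matching finite sample bounds with no logarithmic factors. The upper bounds rest on deterministic inequalities that need no constraint qualification, and they allow non-convex penalties, discrete data and misspecified models. Applications are given to best subset regression with $q\gg n$ and to the law of the model selected by AIC.

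## 1. Introduction

Many estimators minimize a smooth loss over a set that is neither smooth nor convex, such as the sparse vectors, the low rank matrices or a discrete set. They have the form
$$
\hat\theta_n\in\operatorname*{arg\,min}_{\theta\in\mathbb R^q}\ \sum_{i=1}^nL(\theta;W_i)+\operatorname{pen}(\theta),\tag{1}
$$
where pen is $0$ on a closed set $K$ and $+\infty$ elsewhere. More general penalties will also be allowed. Let $\theta_0\in K$ be a zero of the expected score, $Q$ the expected Hessian at $\theta_0$, and $\hat{\mathcal Z}_n=n^{-1}\sum_i\nabla L(\theta_0;W_i)$. Replacing the loss by its quadratic model gives
$$
\tilde\theta_n\in\operatorname*{arg\,min}_{\theta\in\mathbb R^q}\ n\hat{\mathcal Z}_n^\top(\theta-\theta_0)+\frac n2(\theta-\theta_0)^\top Q(\theta-\theta_0)+\operatorname{pen}(\theta).\tag{2}
$$
For a constraint, $\tilde\theta_n$ is the projection of the Newton iterate $\theta_0-Q^{-1}\hat{\mathcal Z}_n$ on $K$ in the norm defined by $Q$.

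Kuchibhotla (2018) proposed to analyze M-estimators through deterministic bounds on their distance from the Newton iterate, in part because such bounds show what happens when the dimension grows or the parameter space changes with $n$. His Corollary 6.1 treats linear equality constraints. His Remark 6.1 leaves open whether a useful inequality exists for general constraints, since the available Newton-type theorems need qualification conditions.

### 1.1. The Price of an Arbitrary Constraint

Without constraints, the remainder $\sqrt n\|\hat\theta_n-\tilde\theta_n\|$ is of order $q/\sqrt n$. This leads to the familiar condition $q^2/n\to0$; see Portnoy (1988) and He and Shao (2000). The same bound holds for convex $K$. We ask the following question.

> If nothing is assumed about $K$ except that it is closed, up to what dimension does the projected Newton step describe the estimator?

The answer depends on whether one wants the value of the estimator or its law. Under standard smoothness and moment assumptions on the loss, the worst cases are as follows.

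| Quantity | Exact worst-case order | Vanishes if and only if |
|---|---|---|
| $\sqrt n\lVert\hat\theta_n-\tilde\theta_n\rVert$, in probability | $\min\{q^2/\sqrt n,\ \sqrt q\}$ | $q=o(n^{1/4})$ |
| Distance from the law of $\sqrt n(\hat\theta_n-\theta_0)$ to that of a projected Gaussian vector | $\min\{q^{3/2}/\sqrt n,\ 1\}$ | $q=o(n^{1/3})$ |

So for $n^{1/4}\ll q\ll n^{1/3}$, the estimator is close to the projection of some Gaussian vector, but that vector cannot in general be the normalized score. This happens even in a model whose score is exactly Gaussian.

### 1.2. Can a Discontinuous Estimator have an Expansion?

Projection on a non-convex set jumps, so no bound can depend on the Taylor remainder alone. However, the projection is always a subgradient of a convex function, and a convex function of quadratic growth has a limited amount of curvature. This limits how often the projection can be unstable. An adversarial perturbation of size $\eta$ typically moves it by at most a multiple of $q\eta$. With $\eta\asymp q/\sqrt n$, this explains the first row.

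For the second row we use that the remainder is a gradient. The estimator is then an exact projection of a displaced score, and the displacement nearly preserves Gaussian measure.

### 1.3. Organization

Section 2 contains the deterministic inequalities. Sections 3 and 4 give the two upper bounds, and Section 5 the matching lower bounds. Section 6 treats best subset regression and AIC, and Section 7 lists open questions. All proofs are in the appendices.

## 2. The Basic Inequalities

Nothing in this section is assumed about the data. Write $\|\cdot\|$ for the Euclidean norm and $\nabla_2$ for the Hessian. Let $F:\mathbb R^q\to\mathbb R$ be twice continuously differentiable, $Q$ positive definite, and $P:\mathbb R^q\to[0,\infty]$ lower semicontinuous with $P(0)<\infty$. Split $F+P=f+\psi$, where
$$
f(t):=F(t)-\tfrac12t^\top Qt,\qquad \psi(t):=\tfrac12t^\top Qt+P(t).
$$
Define $\phi(y):=\max_t\{y^\top t-\psi(t)\}$ and let $T(y)$ be a Borel choice of maximizer. The function $\phi$ is finite and convex, and $T(y)$ is a subgradient of $\phi$ at $y$. With $z:=-\nabla F(0)$, the point $T(z)$ is the projected Newton step from the origin. Set
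$$
G_y(t):=\psi(t)-y^\top t+\phi(y)\ge0,\qquad \Phi(y):=y+\nabla f(T(y)),
$$
$$
D(y;u):=\phi(y+u)-\phi(y)-u^\top T(y)=\sup_t\big\{u^\top(t-T(y))-G_y(t)\big\}\ge0.\tag{3}
$$
For $\varepsilon>0$, let $\mathcal G_\varepsilon$ be the set of $y$ such that $G_y(t)\ge\frac\varepsilon2\|t-T(y)\|^2$ for all $t$.

**Theorem 2.1.** *Fix $y$. Suppose $(F+P)(\hat t)\le(F+P)(T(y))$ and put $\Delta:=\hat t-T(y)$.*

*(a) Let $\eta>0$ satisfy $|(y+\nabla f(t))^\top\Delta|\le\eta\|\Delta\|$ for all $t$ on the segment from $T(y)$ to $\hat t$. Then $G_y(\hat t)\le\eta\|\Delta\|$. Moreover, for every integrable random vector $U$ with $\mathbb E(e^\top U)_+\ge2\eta$ for all unit vectors $e$,*
$$
\|\Delta\|\le\eta^{-1}\,\mathbb E D(y;U).
$$

*(b) If $y\in\mathcal G_{2\varepsilon}$ and $\nabla_2f\succeq-\varepsilon I$ on that segment, then for all $u\in\mathbb R^q$,*
$$
(u^\top\Delta)_+\le\tfrac12D\big(y;\,2u-2\Phi(y)\big).
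$$

**Remark 2.1** (Degrees of Freedom). Take $y=z$, so that $\eta$ bounds the Taylor remainder $\nabla F(t)-\nabla F(0)-Qt$. Take $U=sZ$ with $Z\sim N(0,I)$ and $s=2\sqrt{2\pi}\,\eta$. Since $D(z;u)\le u^\top(T(z+u)-T(z))$, part (a) gives
$$
\|\hat t-T(z)\|\le8\pi\,\eta\,\mathrm{df}_s(z),\qquad \mathrm{df}_s(z):=s^{-1}\mathbb E\big[Z^\top T(z+sZ)\big].
$$
Here $\mathrm{df}_s$ is the data perturbation form of the generalized degrees of freedom of Ye (1998), computed for the quadratic problem. This is a deterministic inequality for general constraints of the kind Kuchibhotla (2018) asked about. $\diamond$

The second result compares volumes. By Alexandrov's theorem (Villani, 2009, Theorem 14.25), at almost every $y$ there is a positive semidefinite matrix $M(y)$ such that
$$
T(y+u)=T(y)+M(y)u+o(\|u\|),\qquad D(y;u)=\tfrac12u^\top M(y)u+o(\|u\|^2).
$$
Set $J_\varepsilon(y):=\det(I-\varepsilon M(y))$ at such points of $\mathcal G_\varepsilon$, and $J_\varepsilon(y):=0$ elsewhere. On $\mathcal G_\varepsilon$, (3) gives $D(y;u)\le\|u\|^2/(2\varepsilon)$, so $\varepsilon M(y)\preceq I$. Hence $J_\varepsilon$ takes values in $[0,1]$ and is non-increasing in $\varepsilon$.

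**Theorem 2.2.** *Let $g\ge0$ be a Borel function.*

*(a) Let $\varepsilon(\cdot)>0$ be a Borel function such that $\nabla_2f(t)\succeq-\varepsilon(y)I$ whenever $\|t\|\le\|T(y)\|$. Then*
$$
\int g(\Phi(y))\,J_{2\varepsilon(y)}(y)\,dy\le\int g(x)\,dx.
$$

*(b) Let $0<\varepsilon<\lambda_{\min}(Q)$, and define $T_\varepsilon$ like $T$, with $Q-\varepsilon I$ in place of $Q$. Then*
$$
\int g(y)J_\varepsilon(y)\,dy\ge\int g\big(x+\varepsilon T_\varepsilon(x)\big)\,dx.
$$

**Remark 2.2** (Origins). Stability under quadratic growth is classical (Bonnans and Shapiro, 2000), and Drusvyatskiy and Lewis (2011) show that quadratic growth is generic under linear tilts. Carlier, Delalande and Mérigot (2024) bound the average oscillation of the gradient of a convex function through its Laplacian, with constants exponential in $q$. Theorem 2.2(b) is the sliding paraboloid argument of elliptic theory (Savin, 2007). Part (a) is a one-sided, constrained analogue of the change of variables behind the density formula of Skovgaard (1990). $\diamond$

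## 3. Expansion under Arbitrary Constraints

Let $W,W_1,W_2,\ldots$ be independent and identically distributed, and let $L(\cdot;w)$ be twice continuously differentiable. Put $\xi_\theta:=\nabla L(\theta;W)$ and $\hat{\mathcal Q}_m(\theta):=m^{-1}\sum_{i\le m}\nabla_2L(\theta;W_i)$. We use coordinates in which $\xi_{\theta_0}$ has identity covariance. The matrix $Q$ need not be $I$, so the model may be misspecified. Fix $A\ge1$ and set $r_0:=1/(2A^2)$.

**(A1)** $A^{-1}I\preceq Q\preceq AI$. For $\theta=\theta_0+v$ with $\|v\|\le r_0$, and all unit vectors $e$,
$$
\|\mathbb E\xi_\theta-Qv\|\le A\|v\|^2,\qquad\|\operatorname{Cov}(\xi_\theta)-I\|_{op}\le A\|v\|,\qquad\mathbb E\,e^{|e^\top(\xi_\theta-\mathbb E\xi_\theta)|/A}\le2.
$$

**(A2)** For every $m\ge1$, every subspace $E\ne\{0\}$ and every $r\in[\sqrt{\dim E/m},\,r_0]$, with probability at least $1-e^{-mr^2}$,
$$
|e^\top(\hat{\mathcal Q}_m(\theta_0+v)-Q)e|\le Ar\quad\text{for all }e,v\in E\text{ with }\|e\|=1,\ \|v\|\le r.
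$$

Throughout, $c,C,c_1,C_1,\ldots$ are positive constants that depend only on $A$. A *penalty* is a lower semicontinuous function with values in $[0,\infty]$. It has *complexity at most $d$*, where $d\ge1$, if

- $\operatorname{pen}(\theta_0)\le Ad$, and
- the set $\{\operatorname{pen}<\infty\}-\theta_0$ lies in a union of at most $e^d$ subspaces, each of dimension at most $d$.

The indicator of any closed set containing $\theta_0$ has complexity at most $q$.

The assumptions are local, so we let $\tau_n$ be the probability that $\hat\theta_n$ is not a minimizer of (1) over the closed ball $B(\theta_0,r_0)$. For a global minimizer, $\tau_n=\mathbb P(\|\hat\theta_n-\theta_0\|>r_0)$.

**Theorem 3.1.** *Assume (A1) and (A2). Let the penalty have complexity at most $d$, let $\alpha\in(0,1)$, and suppose $d\le c\alpha n$. With probability at least $1-\alpha-\tau_n$,*
$$
\sqrt n\,\|\hat\theta_n-\tilde\theta_n\|\le\frac C{\alpha^2}\min\Big\{\frac{d^2}{\sqrt n},\ \sqrt d\Big\}.
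$$
*For a convex penalty, the right side may be replaced by $Cd/(\alpha\sqrt n)$.*

The ambient dimension does not appear in this bound. The next result verifies the assumptions for regression losses and bounds $\tau_n$.

**Proposition 3.1.** *(a) Let $L(\theta;X,Y)=\ell(X^\top\theta,Y)$, where $\ell''(\cdot,y)$ is bounded by $b_0$ and $b_0$-Lipschitz. Suppose $\ell'(X^\top\theta_0,Y)$ and all $e^\top X$ with $\|e\|=1$ have sub-Gaussian norm at most $b_0$. Suppose also that $\mathbb E\xi_{\theta_0}=0$, $\operatorname{Cov}(\xi_{\theta_0})=I$ and $Q=\mathbb E\nabla_2L(\theta_0;W)\succeq I/b_0$. Then (A1) and (A2) hold with $A$ depending only on $b_0$.*

*(b) Assume (A1) and (A2). Let $L(\cdot;w)$ be convex and let the penalty have complexity at most $d\le cn$. With probability at least $1-Cd/n$, global minimizers of (1) exist and all lie in $B(\theta_0,r_0/2)$.*

**Example 3.1.** The logistic, probit and pseudo-Huber losses are convex and have bounded Lipschitz second derivatives. Both parts of the proposition apply to them under the stated moment conditions.

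### 3.1. Comparison with results in the literature

Bellec and Kuchibhotla (2019) prove first order expansions of the form (2) in high dimensions for convex penalties. The convex case of Theorem 3.1 is included only for comparison. Caponnetto and Rakhlin (2006) show, without convexity, that near-minimizers of an empirical risk over a fixed Donsker class cluster together. We know of no earlier remainder bound that covers arbitrary closed sets in growing dimension.

Our proof uses no Gaussian approximation. It takes $U$ in Theorem 2.1(a) to be the score of a few fresh observations, and uses the fact that sample means decrease in convex order (Marshall and Proschan, 1965).

## 4. Gaussian Approximation under Arbitrary Constraints

From now on the objects of Section 2 are taken in local coordinates $t=\sqrt n(\theta-\theta_0)$:
$$
F(t)=\sum_{i=1}^n\{L(\theta;W_i)-L(\theta_0;W_i)\},\qquad P(t)=\operatorname{pen}(\theta),\qquad z=-\sqrt n\,\hat{\mathcal Z}_n.
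$$
Thus $\hat t=\sqrt n(\hat\theta_n-\theta_0)$ and $T(z)=\sqrt n(\tilde\theta_n-\theta_0)$. Let $Z\sim N(0,I_q)$. For a constraint, $T(Z)$ is the $Q$-projection of $Q^{-1}Z$ on $\sqrt n(K-\theta_0)$. We compare laws by
$$
\mathsf W(X,Y):=\inf\mathbb E\min\{1,\|X-Y\|\}=\sup_h|\mathbb Eh(X)-\mathbb Eh(Y)|.
$$
The infimum is over couplings, the supremum is over $1$-Lipschitz functions $h:\mathbb R^q\to[0,1]$, and the equality is Kantorovich duality.

**Theorem 4.1.** *Assume (A1) and (A2). For every penalty with $\operatorname{pen}(\theta_0)\le Aq$,*
$$
\mathsf W\big(\sqrt n(\hat\theta_n-\theta_0),\,T(Z)\big)\le C\sqrt{q^3/n}+\tau_n.
$$

No density or Cramér condition is imposed on the score, so binary responses and discrete covariates are covered.

### 4.1. Comparison with results in the literature

The classical theory has fixed $q$ and approximates $K$ by a tangent cone (Chernoff, 1954; Geyer, 1994; Andrews, 1999). Brunel (2025) treats convex losses and convex sets. Van der Vaart (1998, Corollary 5.58) and Cox (2026) allow the rescaled sets to converge to any closed limit, without rates. Imaizumi and Otsu (2021) give finite sample bounds for general M-estimators, but their approximant is the maximizer of a Gaussian process and not the projection of a Gaussian vector.

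The condition $q^3/n\to0$ is known as the one under which the objective is uniformly close to its quadratic model (Spokoiny, 2012). Closeness of objectives does not give closeness of minimizers here, as the next section shows.

## 5. Lower Bounds

Both rates are attained by the maximum likelihood estimator in a correctly specified Gaussian model. Let $q=2p+1$, write $\theta=(a,\beta,\gamma)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$, and take
$$
W\sim N(\nu(\theta),I_q),\quad\nu(\theta)=(a,(1+a)\beta,\gamma),\quad L(\theta;W)=\tfrac12\|W-\nu(\theta)\|^2,\quad\theta_0=0.\tag{4}
$$
For even $q$, add one location parameter and constrain it to be $0$. Here $Q=I$, and $z$ is exactly standard Gaussian.

**Theorem 5.1.** *Model (4) satisfies (A1) and (A2) with an absolute constant $A$. There is an absolute constant $q_0$ such that, whenever $q_0\le q\le n/2$, there are closed sets $K_1,K_2$ containing $\theta_0$ with the following properties.*

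*(a) The maximum likelihood estimator over $K_1$ satisfies*
$$
\mathbb P\Big(\sqrt n\,\|\hat\theta_n-\tilde\theta_n\|\ge c\min\{q^2/\sqrt n,\ \sqrt q\}\Big)\ge c.
$$

*(b) The maximum likelihood estimator over $K_2$ satisfies*
$$
\mathsf W\big(\sqrt n(\hat\theta_n-\theta_0),\,T(Z)\big)\ge c\min\{\sqrt{q^3/n},\ 1\}.
$$

*In both cases $\tau_n\le Cq/n$.*

Theorems 3.1, 4.1 and 5.1 establish the table in Section 1.1 for $q_0\le q=o(n)$, apart from the consistency term $\tau_n$. They also show that the remainder is $o_p(\sqrt{q/n})$ for all closed sets if and only if $q^3/n\to0$. By part (a), no proof of Theorem 4.1 can pass through the expansion.

**Remark 5.1** (The Construction). Both sets are built from random codebooks, a device from quantization theory (Zador, 1982). The distance from a point to a Poisson process in $\mathbb R^p$ has relative fluctuations of order only $1/p$. Two such distances therefore form a planar point that is very close to a known centre. The set $K_1$ makes the estimator project that point on a circular arc around the centre, which magnifies perturbations by a factor of order $p$. $\diamond$

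## 6. Applications

### 6.1. Best Subset Regression

Let $K$ be any closed set of $k$-sparse vectors, in any fixed basis, that contains $\theta_0$. It may also impose sign, hierarchy or integrality restrictions. The set $K-\theta_0$ lies in $\binom qk$ subspaces of dimension at most $k+1$, so the complexity is at most $1+k\log(eq/k)$. Theorem 3.1 and Proposition 3.1 give the following.

**Corollary 6.1.** *For a convex loss as in Proposition 3.1(a), if $k\log(eq/k)=o(n)$, then uniformly over all such $K$,*
$$
\|\hat\theta_n-\tilde\theta_n\|=O_p\Big(\frac{k^2\log^2(eq/k)}n\Big).
$$

Best subset logistic or probit regression is thus equivalent, to order $o_p(n^{-1/2})$, to a best subset least squares problem when $k\log(eq/k)=o(n^{1/4})$. This allows $q\gg n$. It needs no lower bound on the non-zero coefficients, and the selected model need not be consistent.

### 6.2. The Model Selected by AIC

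Let $\Gamma\theta$ be the vector of coefficients in the original coordinates, where $\|\Gamma\|_{op},\|\Gamma^{-1}\|_{op}\le A$. Take $\operatorname{pen}(\theta)=\lambda\|\Gamma\theta\|_0$ with $A^{-1}\le\lambda\le A$. For a negative log-likelihood and $\lambda=1$, this is AIC over all $2^q$ submodels. Let $\hat M$ be the support of $\Gamma\hat\theta_n$, and $M^*$ the support of $\Gamma(\theta_0+T(Z)/\sqrt n)$.

**Corollary 6.2.** *If the loss is convex and (A1) and (A2) hold, then the total variation distance between the laws of $\hat M$ and $M^*$ is at most $C\sqrt{q^3/n}$.*

For fixed $q$, the limit under local alternatives appears in Hjort and Claeskens (2003). Berry–Esseen bounds for unions of convex sets, as in Perry, Panigrahi and Witten (2026), depend on the number of pieces. An AIC selection event is cut out by $2^q-1$ quadratic inequalities, yet the bound above is polynomial in $q$. The law of $M^*$ depends on $\theta_0$, so there is no conflict with the impossibility results of Leeb and Pötscher (2008).

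## 7. Conclusions and Future Work

Dropping all regularity of the constraint set lowers the critical dimension from $n^{1/2}$ to $n^{1/4}$ for the expansion, and the critical dimension for the Gaussian approximation is $n^{1/3}$.

Our results concern minimizers over a fixed neighborhood, and not arbitrary solutions of the KKT equations. They also require the expected score to vanish at $\theta_0$. The extremal sets are artificial, and we do not know the exact thresholds for sparsity or rank constraints. We also do not know whether $q$ can be replaced by the complexity $d$ in Theorem 4.1.

## Appendix A: Proofs of Results in Section 2

### A.1. Proof of Theorem 2.1

The hypothesis on $\hat t$ says that
$$
G_y(\hat t)\le-\{f(\hat t)-f(T(y))+y^\top\Delta\}.\tag{5}
$$

(a) By the mean value theorem, the right side of (5) is at most $\eta\|\Delta\|$. By (3), $(u^\top\Delta)_+\le D(y;u)+G_y(\hat t)$. Averaging over $u=U$ gives $2\eta\|\Delta\|\le\mathbb ED(y;U)+\eta\|\Delta\|$.

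(b) By (5), Taylor's formula and $y\in\mathcal G_{2\varepsilon}$,
$$
G_y(\hat t)\le-\Phi(y)^\top\Delta+\tfrac\varepsilon2\|\Delta\|^2\le-\Phi(y)^\top\Delta+\tfrac12G_y(\hat t).
$$
Hence $u^\top\Delta\le(u-\Phi(y))^\top\Delta-\frac12G_y(\hat t)$, and (3) finishes the proof. ∎

### A.2. Proof of Theorem 2.2

Since $T$ is locally bounded and $\psi$ is lower semicontinuous, $\{(y,\varepsilon):y\in\mathcal G_\varepsilon\}$ is closed in $\mathbb R^q\times(0,\infty)$. So the integrands are measurable. For $T=T(y)$ and $T'=T(y')$,
$$
G_y(T')+G_{y'}(T)=(y'-y)^\top(T'-T).\tag{6}
$$

(a) Let $\mathcal S=\{y:J_{2\varepsilon(y)}(y)>0\}$. Suppose $y,y'\in\mathcal S$, $\Phi(y)=\Phi(y')$ and $\|T\|\le\|T'\|$. By (6),
$$
(\varepsilon(y)+\varepsilon(y'))\|T'-T\|^2\le-(\nabla f(T')-\nabla f(T))^\top(T'-T)\le\varepsilon(y')\|T'-T\|^2.
$$
So $T=T'$, and then $y=y'$. Thus $\Phi$ is injective on $\mathcal S$. It is differentiable at each $y\in\mathcal S$, and with $M=M(y)$,
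$$
\det\nabla\Phi(y)=\det\big(I+M^{1/2}\nabla_2f(T)M^{1/2}\big)\ge\det(I-2\varepsilon(y)M)=J_{2\varepsilon(y)}(y).
$$
For a map that is injective on a measurable set $\mathcal S$ and differentiable at each of its points, $\int_{\mathcal S}g(\Phi)|\det\nabla\Phi|=\int_{\Phi(\mathcal S)}g$ (Fremlin, 2001, 263D). This proves (a).

(b) By (6), $T$ is $\varepsilon^{-1}$-Lipschitz on $\mathcal G_\varepsilon$. So $\Psi(y):=y-\varepsilon T(y)$ is Lipschitz there, with Jacobian $J_\varepsilon$ almost everywhere. Given $x$, put $t_x=T_\varepsilon(x)$ and $y=x+\varepsilon t_x$. Optimality of $t_x$ gives, for all $t$,
$$
\psi(t)-\psi(t_x)-y^\top(t-t_x)\ge\tfrac\varepsilon2(\|t\|^2-\|t_x\|^2)-\varepsilon t_x^\top(t-t_x)=\tfrac\varepsilon2\|t-t_x\|^2.
$$
Hence $T(y)=t_x$, $y\in\mathcal G_\varepsilon$ and $\Psi(y)=x$. The area formula (Federer, 1969, 3.2.5) states that
$$
\int gJ_\varepsilon=\int\sum_{y\in\mathcal G_\varepsilon:\,\Psi(y)=x}g(y)\,dx,
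$$
and the sum contains the term $g(x+\varepsilon t_x)$. ∎

## Appendix B: Proofs of Results in Section 3

We use the local coordinates of Section 4. Let $E_j$ be the subspaces in the definition of complexity, and let $\|y\|_*$ be the largest norm of a projection of $y$ on one of them. Comparing $T(y)$ with $0$ gives $\psi(T(y))\le\|y\|_*\|T(y)\|+Ad$. Therefore
$$
\|T(y)\|\le C(\|y\|_*+\sqrt d),\qquad P(T(y))\le C(\|y\|_*^2+d).\tag{7}
$$
Using $1/2$-nets, $\|z\|_*$ is at most twice the maximum of at most $(5e)^d$ unit linear forms in $z$. Bernstein's inequality and (A1) then give
$$
\mathbb E\|z\|_*^2\le Cd\qquad\text{for }d\le n.\tag{8}
$$

### B.1. Proof of Theorem 3.1

Let $R=C_1\sqrt{d/\alpha}$. Since $d\le c\alpha n$, we may assume $R\le r_0\sqrt n$. Let $\Omega$ be the event on which:

- $\|z\|_*\le C_0\sqrt{d/\alpha}$;
- the bound in (A2) holds with $m=n$ on every $E_i+E_j$, both for $r=R/\sqrt n$ and for $r=r_0$;
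- $\hat t$ minimizes $F+P$ over $\|t\|\le r_0\sqrt n$.

For large $C_0$ and $C_1$, (8) gives $\mathbb P(\Omega^c)\le\alpha/4+2e^{2d-R^2}+\tau_n\le\alpha/2+\tau_n$.

On $\Omega$, since $Ar_0=1/(2A)$,
$$
-\|z\|_*\|\hat t\|+\|\hat t\|^2/(4A)\le F(\hat t)\le P(0)\le Ad.
$$
With (7), this shows that $\hat t$ and $T(z)$ have norm at most $R$ if $C_1$ is large enough. In particular, $\Delta=\hat t-T(z)$ satisfies $\|\Delta\|\le2R$.

Both points lie in some $E_i+E_j$, and $z+\nabla f(t)=\int_0^1\nabla_2f(st)\,t\,ds$. So the hypothesis of Theorem 2.1(a) holds on $\Omega$ with
$$
\eta:=AR^2/\sqrt n=Cd/(\alpha\sqrt n).
$$
If $P$ is convex, then $G_z(\hat t)\ge\|\Delta\|^2/(2A)$, so $\|\Delta\|\le2A\eta$. This is the last claim of the theorem.

In general, let $U=-n^{-1/2}\sum_{i=n+1}^{n+m}\nabla L(\theta_0;W_i)$. For a centered variable $X$, Hölder's inequality gives
$$
2\,\mathbb EX_+=\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}.\tag{9}
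$$
So $\mathbb E(e^\top U)_+\ge c_1\sqrt{m/n}$ for every unit $e$. Take $m=\lceil4n\eta^2/c_1^2\rceil$, which is at most $Cn\eta^2$ because $n\eta^2\ge1$. If $m>n$, then $\eta\ge c$, and $\|\Delta\|\le2R\le Cd\eta/\alpha$ on $\Omega$, as required.

Otherwise $\kappa:=1+m/n\le2$. By exchangeability, $\mathbb E[\kappa z\mid z+U]=z+U$. Jensen's inequality, the subgradient inequality, (7) and (8) give
$$
\mathbb E\phi(z+U)\le\mathbb E\phi(\kappa z)\le\mathbb E\phi(z)+\frac mn\,\mathbb E\big[z^\top T(\kappa z)\big]\le\mathbb E\phi(z)+Cd\eta^2.
$$
As $\mathbb E[U^\top T(z)]=0$, this says $\mathbb ED(z;U)\le Cd\eta^2$. Theorem 2.1(a), applied conditionally on the data, yields $\mathbb E[\|\Delta\|1_\Omega]\le Cd\eta$. By Markov's inequality, with probability at least $1-\alpha/2$,
$$
\|\Delta\|1_\Omega\le Cd\eta/\alpha=Cd^2/(\alpha^2\sqrt n).\qquad∎
$$

### B.2. Proof of Proposition 3.1

(a) Here the constants depend on $b_0$. For $\|v\|\le1$ and $\theta=\theta_0+v$, the variable $e^\top\xi_\theta$ is a product of two sub-Gaussian variables, so it is sub-exponential. The other two bounds in (A1) follow from
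$$
|e^\top(\mathbb E\xi_\theta-Qv)|\le b_0\,\mathbb E\big[|e^\top X|(v^\top X)^2\big],\qquad|e^\top(\xi_\theta-\xi_{\theta_0})|\le b_0|e^\top X||v^\top X|.
$$

For (A2), let $\dim E\le mr^2$ and $r\le1$. A net argument and Bernstein's inequality bound $\hat{\mathcal Q}_m(\theta_0)-Q$ on $E$ by $Cr$, with probability at least $1-\frac12e^{-mr^2}$.

Next put $h(x)=r|x|^3/(1+r|x|)$. This function is convex and at most $\min\{x^2,r|x|^3\}$. It also satisfies $x^2\min\{1,r|x'|\}\le2h(x)+2h(x')$. So for unit $e\in E$ and $v\in E$ with $\|v\|\le r$,
$$
\big|e^\top\big(\hat{\mathcal Q}_m(\theta_0+v)-\hat{\mathcal Q}_m(\theta_0)\big)e\big|\le8b_0\sup_{u\in E,\,\|u\|\le1}\frac1m\sum_{i\le m}h(u^\top X_i).
$$
The unit ball of $E$ lies in the convex hull of $2\mathcal N$, where $\mathcal N$ is a $1/2$-net of its sphere with at most $5^{\dim E}$ points. By convexity, the supremum is at most the maximum over $2\mathcal N$. For each such $u$, the variable $h(u^\top X)$ has mean at most $Cr$ and sub-exponential norm at most $C$. Bernstein's inequality bounds the maximum by $Cr$ with probability at least $1-\frac12e^{-mr^2}$.

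(b) Let $R=r_0\sqrt n/2$. With probability at least $1-Cd/n$, we have $\|z\|_*\le R/(8A)$, and (A2) holds on every $E_j$ with $r=r_0$. Then $F(t)\ge R^2/(8A)>P(0)$ for $t\in E_j$ with $\|t\|=R$. Since $F$ is convex and $F(0)=0$, the same holds for $\|t\|\ge R$. Lower semicontinuity gives the claim. ∎

## Appendix C: Proofs of Results in Section 4

Put $\delta=\sqrt{q^3/n}$. We may assume that $\delta$ is smaller than any given constant, so that $n$ is large. Set
$$
b=b(y):=\|y\|+\sqrt q,\qquad\delta_y:=b^3/\sqrt n,\qquad\mathcal Y:=\{y:\delta_y\le1\}.
$$
By (7) with $d=q$, $\|T(y)\|\le Cb$ and $P(T(y))\le Cb^2$. On $\mathcal Y$ we have $b\le n^{1/6}$, so $\|T(y)\|\le r_0\sqrt n$ there. Let $\varphi$ and $\varphi_2$ be the densities of $N(0,I)$ and $N(0,2I)$. Their ratio is $2^{q/2}e^{-\|x\|^2/4}$, so
$$
\varphi(x)\le e^{-\|x\|^2/8}\varphi_2(x)\qquad\text{for }\|x\|\ge2\sqrt q.\tag{10}
$$

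### C.1. A Preliminary Lemma

For fixed $y$ the point $T(y)$ is not random, so $\Phi(y)$ is a sum of independent vectors. We need a local limit theorem for this sum. Write $\hat g(\xi)=\int g(x)e^{-i\xi^\top x}dx$.

**Lemma C.1.** *There is $c_1>0$ with the following property. Let $y\in\mathcal Y$, and let $g$ be continuous and integrable with $\hat g(\xi)=0$ for $\|\xi\|>c_1\sqrt n$. Then*
$$
\Big|\mathbb E\big[e^{-y^\top\Phi(y)}g(\Phi(y))\big]-\varphi(y)\int g(x)e^{-\|x\|^2/2}dx\Big|\le C\delta_y\,\varphi(y)\|g\|_1.\tag{11}
$$
*If the event $\mathcal B$ depends only on a fixed set of at most $2n/3$ observations, then*
$$
|\mathbb E[g(\Phi(y))1_{\mathcal B}]|\le(2\pi)^{-q/2}e^q\,\mathbb P(\mathcal B)\|g\|_1.\tag{12}
$$

*Proof.* By (A1), $\Phi(y)=y+\mu+n^{-1/2}\sum_iX_i$ with $\|\mu\|\le Cb^2/\sqrt n$. The $X_i$ are i.i.d., centered and sub-exponential in every direction, and their covariance $\Sigma$ satisfies $\|\Sigma-I\|_{op}\le Cb/\sqrt n$. For $\zeta\in\mathbb C^q$ with $\|\zeta\|\le c$, Taylor's formula gives
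$$
\big|\log\mathbb Ee^{\zeta^\top X_1}-\tfrac12\zeta^\top\Sigma\zeta\big|\le C\|\zeta\|^3.\tag{13}
$$
Take $\zeta=(-y+i\xi)/\sqrt n$ with $\|\xi\|\le c_1\sqrt n$. Then
$$
\mathbb Ee^{(-y+i\xi)^\top\Phi(y)}=e^{-\|y\|^2/2-\|\xi\|^2/2+r(\xi)},\qquad|r(\xi)|\le C(b^3+\|\xi\|^3)/\sqrt n.
$$
By Fourier inversion, the expectation in (11) equals $\varphi(y)\mathbb E[\hat g(Z)e^{r(Z)}]$. The integral in (11) equals $\mathbb E\hat g(Z)$. As $|\hat g|\le\|g\|_1$, it suffices to prove
$$
\mathbb E\big[|r(Z)|e^{|r(Z)|};\ \|Z\|\le c_1\sqrt n\big]\le C\delta_y.
$$
On $\|Z\|\le2\sqrt q$ we have $|r|\le C\delta_y\le C$. On the remaining range, $e^{|r|}\le Ce^{\|Z\|^2/8}$ if $c_1$ is small. By (10), that range contributes at most $Cn^{-1/2}\int(b^3+\|x\|^3)\varphi_2(x)\,dx\le C\delta_y$.

For (12), note that (13) gives $|\mathbb Ee^{i\xi^\top X_1/\sqrt n}|\le e^{-\|\xi\|^2/(4n)}$ on the support of $\hat g$. Condition on the observations that determine $\mathcal B$, and apply Fourier inversion to the others, of which there are at least $n/3$. The conditional expectation of $g(\Phi(y))$ has modulus at most
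$$
(2\pi)^{-q}\|g\|_1\int e^{-\|\xi\|^2/12}d\xi=(2\pi)^{-q/2}6^{q/2}\|g\|_1.\qquad∎
$$

### C.2. Proof of Theorem 4.1

We construct a measure on pairs (data, $y$) that is nearly a coupling of the data with $Z$, and under which $\hat t$ is close to $T(y)$.

**Step 1: a kernel.** The probability density proportional to $(\sin(x/6)/x)^6$ is symmetric, has a finite fourth moment, and has Fourier transform supported in $[-1,1]$. Let $U$ be $s$ times a vector of $q$ independent variables with this density, where $s:=(2/c_1)\sqrt{q/n}$. Let $k$ be the density of $U$.

Then $\hat k$ is supported in $\|\xi\|\le c_1\sqrt n/2$. So Lemma C.1 applies to $k(x)$, to $k(x)\|x\|^2$ and to $k(x)k(x+v)$. Also $\mathbb E\|U\|^2\le Cq^2/n$, and (9) gives $\mathbb E(e^\top U)_+\ge cs$ for unit $e$. Define
$$
\chi(y):=k(\Phi(y))\,1\{b\|\Phi(y)\|\le1,\ y\in\mathcal Y\}.
$$
Where $\chi(y)>0$ we have $|y^\top\Phi(y)|\le1$. Hence (11) gives
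$$
\mathbb E\chi(y)\le C\varphi(y),\qquad\mathbb E[\chi(y)k(\Phi(y)+v)]\le C\varphi(y)\int k(x)k(x+v)\,dx.\tag{14}
$$
For a lower bound, note that
$$
1\{b\|x\|\le1\}\,e^{y^\top x}\ge1-b\|x\|\ge1-\delta_y-b^2\|x\|^2/\delta_y.
$$
Apply (11) to $g(x)=k(x)(1-\delta_y-b^2\|x\|^2/\delta_y)$. Since $b^2\mathbb E\|U\|^2\le C\delta_y^2$, we get
$$
\mathbb E\chi(y)\ge(1-C\delta_y)\varphi(y).\tag{15}
$$
This also holds trivially outside $\mathcal Y$.

**Step 2: localization.** Put $\omega(R):=\sup_{\|t\|\le R}\|\nabla_2f(t)\|_{op}$. Let $\Omega$ be the event that $\omega(r_0\sqrt n)\le1/(2A)$ and that $\hat t$ minimizes $F+P$ over $\|t\|\le r_0\sqrt n$. By (A2), $\mathbb P(\Omega^c)\le C\delta+\tau_n$.

Suppose $\Omega$ holds and $\chi(y)>0$, and write $\Delta=\hat t-T(y)$. Then $\nabla F(T(y))=\Phi(y)-y+QT(y)$ has norm at most $Cb$. Therefore
$$
-Cb\|\Delta\|+\|\Delta\|^2/(4A)\le F(\hat t)-F(T(y))\le P(T(y))\le Cb^2.
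$$
So we can fix $C_1\ge3$ such that $\|T(y)\|\le C_1b$ always, and $\|\hat t\|\le C_1b$ whenever $\Omega$ holds and $\chi(y)>0$.

**Step 3: the measure and its marginals.** Let $R_j=2^j\sqrt q$ and $\varepsilon_j=AR_j/\sqrt n$, and let $j_*$ be the largest $j$ with $R_j\le r_0\sqrt n$. Define
$$
\varepsilon(y):=\max\{\varepsilon_0,\ \omega(C_1b(y))\},\qquad d\pi:=\chi(y)J_{2\varepsilon(y)}(y)\,dy\,d\mathbb P.
$$
Apply Theorem 2.2(a) with $g=k$ to each data set. It shows that the data marginal of $\pi$ is at most $\mathbb P$. Let $\varphi_\pi$ be the density of the $y$ marginal. We claim that
$$
\int|\varphi-\varphi_\pi|\le C\delta.\tag{16}
$$

First, for $g\in\{\varphi,\varphi_2\}$ and every $\varepsilon>0$,
$$
\int g\,(1-J_\varepsilon)\le C\varepsilon q.\tag{17}
$$
This is trivial for $\varepsilon>1/(2A)$. Otherwise $\|T_\varepsilon(x)\|\le Cb(x)$, as in (7). So $g(x+\varepsilon T_\varepsilon(x))\ge g(x)(1-C\varepsilon b(x)^2)$, and Theorem 2.2(b) gives (17).

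Second, for $0\le j\le j_*$,
$$
\mathbb E\big[\chi(y)1\{\varepsilon(y)>\varepsilon_j\}\big]\le C4^{-j}(\varphi+\varphi_2)(y).\tag{18}
$$
If $R_j<C_1b$, then $1\le C4^{-j}b^2/q$. By (10), $(b^2/q)\varphi\le C(\varphi+\varphi_2)$, so (18) follows from (14).

If $R_j\ge C_1b$, the event in (18) implies $\omega(R_j)>AR_j/\sqrt n$. Split the sample into two parts with sizes between $n/3$ and $2n/3$. The bound in (A2) with $r=R_j/\sqrt n$ must fail for one of the parts, and each failure has probability at most $e^{-R_j^2/3}$. Since $q+\|y\|^2/2\le R_j^2/6$, inequality (12) bounds the left side of (18) by $2e^{-R_j^2/6}\varphi(y)$. This proves (18).

By monotonicity of $J_\varepsilon$ in $\varepsilon$,
$$
1-J_{2\varepsilon(y)}\le(1-J_{2\varepsilon_0})+\sum_{j<j_*}(1-J_{2\varepsilon_{j+1}})1\{\varepsilon(y)>\varepsilon_j\}+1\{\varepsilon(y)>\varepsilon_{j_*}\}.
$$
We have $\varepsilon_jq=A2^j\delta$ and $4^{-j_*}\le Cq/n$. So (14), (17) and (18) give
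$$
\int\mathbb E\big[\chi(y)(1-J_{2\varepsilon(y)}(y))\big]dy\le C\delta\sum_{j\ge0}2^{-j}+Cq/n\le C\delta.
$$
Together with (15) and $\int\delta_y\varphi(y)\,dy\le C\delta$, this shows that $\int(\varphi-\varphi_\pi)_+\le C\delta$. Since $\int\varphi_\pi\le1$, (16) follows. In particular, $\pi$ has mass at least $1-C\delta$.

**Step 4: the distance under $\pi$.** On $\Omega$, wherever the density of $\pi$ is positive, Step 2 shows that Theorem 2.1(b) applies with $\varepsilon=\varepsilon(y)$. Integrating its conclusion against $k(u)\,du$ gives
$$
cs\|\Delta\|\le\int D(y;2v)\,k(\Phi(y)+v)\,dv.
$$
Multiply by $\chi(y)$, integrate, and use $J\le1$ and (14). This yields
$$
s\int_\Omega\|\Delta\|\,d\pi\le C\,\mathbb EH(V),\qquad H(v):=\mathbb ED(Z;v),\tag{19}
$$
where $V=2(U'-U)$ and $U'$ is an independent copy of $U$.

The function $H$ is smooth, $H(0)=0$, and $\nabla H(v)=\mathbb ET(Z+v)-\mathbb ET(Z)$. Differentiating the Gaussian density gives, for unit $e$,
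$$
\operatorname{tr}\nabla_2H(0)=\mathbb E[Z^\top T(Z)]\le Cq,
$$
$$
|\partial_e^3H(v)|=\big|\mathbb E\big[e^\top T(Z+v)\,((e^\top Z)^2-1)\big]\big|\le C(\sqrt q+\|v\|).
$$
The vector $V$ is centered, its covariance is a constant times $s^2I$, and $\mathbb E\|V\|^4\le Cs^4q^2$. Taylor's formula and $sq\le C\delta$ give
$$
\mathbb EH(V)\le C(s^2q+s^3q^2+s^4q^2)\le Cs^2q.
$$
By (19), $\int_\Omega\|\Delta\|\,d\pi\le Csq\le C\delta$.

**Step 5: conclusion.** Let $h:\mathbb R^q\to[0,1]$ be $1$-Lipschitz. By Step 3, $\int h(\hat t)\,d\pi$ is within $C\delta$ of $\mathbb Eh(\hat t)$, and $\int h(T(y))\,d\pi$ is within $C\delta$ of $\mathbb Eh(T(Z))$. The two integrals differ by at most
$$
\int_\Omega\|\Delta\|\,d\pi+\mathbb P(\Omega^c)\le C\delta+\tau_n.\qquad∎
$$

## Appendix D: Proofs of Results in Section 5

### D.1. The Model

We have $\xi_\theta=-\nabla\nu(\theta)^\top(W-\nu(\theta))$ and $\|\nabla\nu(\theta)-I\|_{op}\le2\|\theta\|$, which gives (A1). For a unit vector $e=(e_a,e_\beta,e_\gamma)$,
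$$
e^\top\hat{\mathcal Q}_m(\theta)e=\|\nabla\nu(\theta)e\|^2-2e_a\,e_\beta^\top\big(\bar W_{m,\beta}-(1+a)\beta\big),
$$
where $\bar W_{m,\beta}$ is the $\beta$ block of the sample mean $\bar W_m$. For $e\in E$, the vector $e_\beta$ lies in a fixed subspace of dimension at most $\dim E$. Gaussian concentration for the projection of $\bar W_{m,\beta}$ on that subspace gives (A2).

The sets below contain $0$ and have $a\ge0$. So the estimator exists and satisfies $\|\hat\theta_n\|\le\|\nu(\hat\theta_n)\|\le2\|\bar W_n\|$. Hence $\tau_n\le Cq/n$.

### D.2. Reduction to the Plane

We work in local coordinates and write $t=(a,\beta,\gamma)$ and $z=Z=(Z_0,Z_1,Z_2)$. The point $T(Z)$ minimizes $\|Z-t\|^2$ over the constraint set, while $\hat t$ minimizes
$$
(Z_0-a)^2+\|Z_1-(1+a/\sqrt n)\beta\|^2+\|Z_2-\gamma\|^2.
$$
Set $r=\sqrt p/2$, $\eta=r/\sqrt n\le1/4$ and $w=(1+\eta)^2$.

Take two independent stationary Poisson processes in $\mathbb R^p$, independent of $Z$, with one expected point per ball of radius $r$. Let $\rho_1$ and $\rho_2$ be the distance functions to them. For fixed $x$, the variable $(\rho_j(x)/r)^p$ is standard exponential.

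Let $S\subset[0,\infty)^2$ be closed, contain both axes, and contain $s'$ whenever $0\le s'\le s$ coordinatewise for some $s\in S$. Define the closed set $K$ by
$$
\sqrt n\,K=\{0\}\cup\{(r,\beta,\gamma):(\rho_1(\beta),\rho_2(\gamma))\in S\}.
$$
We prove both bounds on average over the Poisson processes. By Fubini's theorem, each then holds for some realization.

Put $R_1=\rho_1(Z_1)$, $R_1'=\rho_1(Z_1/(1+\eta))$ and $R_2=\rho_2(Z_2)$. On the second piece of the constraint set, apart from the common term $(Z_0-r)^2$, the two problems reduce to
$$
\min_{s\in S}\ (R_1-s_1)^2+(R_2-s_2)^2\qquad\text{and}\qquad\min_{s\in S}\ w(R_1'-s_1)^2+(R_2-s_2)^2.\tag{20}
$$
Indeed, the $\rho_j$ are $1$-Lipschitz, so the values in (20) are lower bounds. Each coordinate of a planar minimizer is at most the corresponding distance. So the minimizer is realized by moving straight toward the nearest Poisson points. Thus the values agree, and $(\rho_1(\beta),\rho_2(\gamma))$ solves (20) for every minimizer on the second piece.

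Both values in (20) are at most $R_2^2$. Let
$$
\mathcal A=\{\|Z\|^2>(Z_0-r)^2+4r^2\}.
$$
Then $\mathbb P(\mathcal A)\to1$ as $p\to\infty$, since $\|Z\|^2/r^2\to8$ in probability. On $\mathcal A\cap\{R_2\le2r\}$, both $\hat t$ and $T(Z)$ lie in the second piece.

### D.3. Proof of Theorem 5.1(a)

Take $S=\{s\ge0:(r-s_1)_+^2+(r-s_2)_+^2\ge r^2\}$. Put $x_j=r-R_j$ and $x_1'=r-R_1'$.

At any fixed point, $\rho_1$ is almost surely differentiable, and its gradient is uniform on the unit sphere. Integrating along the segment from $Z_1$ to $Z_1/(1+\eta)$ gives
$$
\mathbb E|x_1'-x_1|\le\eta\,\mathbb E\|Z_1\|/\sqrt p\le\eta.
$$
Also $\mathbb P(r/p\le x_j\le2r/p)\to\exp(-e^{-2})-\exp(-e^{-1})>0$, and $x_1,x_2$ are independent. So for large $p$, with probability at least $c$, the event $\mathcal A$ holds and
$$
x_1,x_2\in[r/p,\,2r/p],\qquad|x_1'-x_1|\le\eta r/6.
$$
We work on this event, with $p\ge48$.

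Substitute $u=(r,r)-s$ in (20), and let $u$ and $u'$ be the solutions corresponding to $T(Z)$ and $\hat t$. Then $\|\hat t-T(Z)\|\ge\|u'-u\|$. The feasible set lies in $\{\|u\|\ge r\}$ and contains $rx/\|x\|$, where $x=(x_1,x_2)$. Hence $u=rx/\|x\|$, and its coordinates lie in $[r/\sqrt5,\,2r/\sqrt5]$.

Suppose $\|u'-u\|<r/10$. Then $u'\in(r/3,r)^2$, and in this square the constraint is just $\|u'\|\ge r$. The Lagrange condition gives $w(1-x_1'/u_1')=1-x_2/u_2'$. Since $|x_1'|\le r/12$,
$$
\frac{x_1'}{u_1'}-\frac{x_2}{u_2'}=(w-1)\Big(1-\frac{x_1'}{u_1'}\Big)\ge\frac{3\eta}2.
$$
Replacing $x_1'$ by $x_1$ on the left costs at most $\eta/2$. As $x_1/u_1=x_2/u_2$, we obtain
$$
\eta\le\sum_{j=1}^2x_j\Big|\frac1{u_j'}-\frac1{u_j}\Big|\le\frac{36\,\|u'-u\|}{pr}.
$$
In all cases, therefore, $\|\hat t-T(Z)\|\ge\min\{r/10,\ \eta pr/36\}$. Finally, $\eta pr=p^2/(4\sqrt n)$. ∎

### D.4. Proof of Theorem 5.1(b)

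Take $S$ to be the union of the two axes. The function $h(t)=\min\{1,|a|,\rho_2(\gamma)\}$ is $1$-Lipschitz with values in $[0,1]$. Let
$$
\kappa=\min\big\{R_2,\ (\|Z\|^2-(Z_0-r)^2)_+^{1/2}\big\}.
$$
For $r\ge1$, (20) shows that almost surely
$$
h(T(Z))=\min\{1,R_2\}\,1\{R_1<\kappa\},\qquad h(\hat t)=\min\{1,R_2\}\,1\{(1+\eta)R_1'<\kappa\}.
$$
Given $(Z,R_2)$, both $(R_1/r)^p$ and $(R_1'/r)^p$ are standard exponential. With $x=(\kappa/r)^p$,
$$
\mathbb E\big[h(T(Z))-h(\hat t)\mid Z,R_2\big]=\min\{1,R_2\}\big(e^{-x(1+\eta)^{-p}}-e^{-x}\big)\ge0.
$$
The event $\mathcal A\cap\{1\le(R_2/r)^p\le2\}$ has probability at least $c$. On it, $\kappa=R_2\ge1$ and $x\in[1,2]$. So the last display is at least
$$
e^{-2}\big(1-(1+\eta)^{-p}\big)\ge\tfrac12e^{-2}\min\{1,p\eta\}.
$$
Since $p\eta=p^{3/2}/(2\sqrt n)$, the result follows. ∎

## Appendix E: Proofs of Results in Section 6

Corollary 6.1 was proved in the text. For Corollary 6.2 we may assume that $q^3/n$ is small. By (A2) and Proposition 3.1(b), with probability at least $1-Cq/n$, we have $\|\hat t\|\le r_0\sqrt n/2$ and $\nabla_2F\preceq2AI$ on $\|t\|\le r_0\sqrt n$.

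On this event, let $x$ be the $j$th coordinate of $\sqrt n\,\Gamma\hat\theta_n$, and suppose $0<|x|\le1$. Along the line $\hat t+u\Gamma^{-1}e_j$, the penalty is constant near $u=0$, so the derivative of $F$ vanishes there. Moving to $u=-x$ raises $F$ by at most $Cx^2$ and lowers the penalty by $\lambda$. Hence $|x|\ge c$.

The same argument applies to $T(Z)$ and its quadratic objective. So, outside an event of probability at most $Cq/n$, $\hat M\ne M^*$ implies $\|\hat t-T(Z)\|\ge c$. Under a coupling that attains $\mathsf W$, Theorem 4.1 gives
$$
\mathbb P(\hat M\ne M^*)\le C\,\mathsf W(\hat t,T(Z))+Cq/n\le C\sqrt{q^3/n}.\qquad∎
$$
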